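\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{Identifiability of Tri-factor Contrastive Learning\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tri-factor contrastive learning (triCL) scores a pair of samples by $z_x^\top S z_{x'}$, with a learned diagonal matrix $S$. Zhang, Wang and Wang showed that its optimal features are the leading eigenfunctions of the augmentation graph, up to sign. Their proof rests on the Eckart--Young theorem and on the uniqueness of the best low-rank approximation. In this paper, we give a short proof that needs neither. After one rotation of the weighted features, completing a square writes the excess loss as a sum of three nonnegative terms, and the minimizers are read off by setting these terms to zero. The only tools are the spectral theorem and the QR factorization. The proof makes no assumption on the spectrum, so it also finds all minimizers when eigenvalues are tied. In particular, uniqueness up to sign holds exactly when the $k$ leading eigenvalues are simple, which requires a gap $\sigma_k>\sigma_{k+1}$ that the original statement omits.
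\end{abstract}

\section{Introduction}

A contrastive loss that sees features only through inner products cannot tell an encoder from a rotated copy of it. Individual coordinates therefore carry no fixed meaning, and two training runs need not agree on them. Zhang, Wang and Wang \citep{zhang2023} address this with triCL, which inserts a learned diagonal matrix into the inner product and penalizes correlation between features. Their main result \citep[Theorem~4.5]{zhang2023} identifies the optimal features with the leading eigenfunctions of the augmentation graph, up to sign, and the diagonal entries with the leading eigenvalues.

The original proof has three stages. It turns the loss into a low-rank approximation problem, quotes the Eckart--Young theorem \citep{eckart1936} to determine the optimal approximant, and recovers the factors from that approximant by a further eigenvector argument. All of the optimization, including its equality case, is inside the quoted theorem.

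In this paper, we minimize the loss directly. The idea is to use the rotational symmetry of the contrastive term. The weighted features $S^{1/2}f$ can always be rotated so that the $j$-th one has no component along the first $j-1$ eigenfunctions. If that feature has second moment $t_j$, its correlation across a positive pair is then at most $\sigma_jt_j$, where $\sigma_j$ is the $j$-th eigenvalue. Negative pairs cost at least $\sum_jt_j^2$. So the loss is at least $\sum_j(t_j^2-2\sigma_jt_j)\ge-\sum_j\sigma_j^2$. Keeping the discarded terms turns this estimate into an identity, which also gives uniqueness. The paper makes two contributions:
\begin{itemize}
\item We prove the identifiability theorem from a single identity (Eq.~\ref{eq:identity}). The proof (Appendix~\ref{app:main}) uses no low-rank approximation theorem, no trace or eigenvalue inequality, and no calculus or compactness.
\item The same proof describes all minimizers for an arbitrary spectrum, including repeated and zero eigenvalues. This gives a necessary and sufficient condition for sign identifiability.
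\end{itemize}

\section{Related Work}

\textbf{Spectral Theory of Contrastive Learning.} HaoChen et al.\ \citep{haochen2021} introduced the spectral contrastive loss and found its minimizers through the Eckart--Young theorem. Johnson et al.\ \citep{johnson2023} studied contrastive learning through the eigenfunctions of the positive-pair distribution, which serve as our coordinates. After \citep{zhang2023}, Kostic et al.\ \citep[Theorem~1]{kostic2024} characterized the minimizers of a closely related two-encoder loss with learned singular values and an orthonormality penalty. Ryu et al.\ \citep{ryu2024} and Var{\i}c{\i} et al.\ \citep{varici2025} obtain ordered eigenfunctions from nested objectives. These three works treat compact operators and assume a gap after the last retained singular value. Their analyses of low-rank objectives again start from the Eckart--Young theorem or its operator form.

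\textbf{Proofs of the Eckart--Young Theorem.} The original argument can be made self-contained by inserting a proof of this theorem with its equality case. Known proofs use Weyl's inequalities (see \citep{shiozaki2026}), von Neumann's trace inequality (see \citep{bandeira2026}), or an analysis of critical points \citep[Appendix~F]{xu2025}. The most elementary one that we know, and the closest to our argument, projects onto the row space of the approximant and then finds the best-fitting subspace \citep[Chapter~3]{blum2020}. That second step is a form of Fan's maximum principle \citep{fan1949}, proved by choosing a basis vector of the competing subspace perpendicular to the earlier singular vectors.

Our triangular rotation is this classical device, and we claim no credit for it. The simplification comes from applying it to the weighted features themselves, which need not be orthonormal or even independent. This removes the projection step and the auxiliary optimization over subspaces. The equality case is visible in the resulting identity, and the rotation that gives the lower bound also identifies $S$. We have not seen the theorem proved in this way elsewhere.

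\section{Preliminary}
\label{sec:prelim}

\textbf{Contrastive Pretraining Process.} We work in the setting of \citep{zhang2023}. A natural sample $\bar x\sim\gP_u$ is augmented according to $\gA(\cdot|\bar x)$, with values in a finite set $\gD$ of $N$ points, each of positive marginal probability. A positive pair $(x,x^+)$ consists of two conditionally independent augmentations of one natural sample. A negative sample $x^-$ is an independent copy of $x$. We fix a dimension $1\le k\le N$ and write $[k]=\{1,\dots,k\}$. As in \citep{zhang2023}, the networks are assumed expressive enough, so that every map $f:\gD\to\R^k$ is an admissible encoder. Functions on $\gD$ carry the inner product $\E_x\,g(x)h(x)$, and $\|\cdot\|$ is the Frobenius norm.

\textbf{Augmentation Graph.} Let $A_{xx'}=\E_{\bar x}[\gA(x|\bar x)\gA(x'|\bar x)]$ be the law of a positive pair, let $D$ be the diagonal matrix of its marginals $D_{xx}=\sum_{x'}A_{xx'}$, and put $\bar A=D^{-1/2}AD^{-1/2}$. Since $v^\top Av=\E_{\bar x}(\sum_xv_x\gA(x|\bar x))^2\ge0$, the spectral theorem gives
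\[
\bar A=U\Sigma U^\top,\qquad U^\top U=I,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_N),\qquad \sigma_1\ge\dots\ge\sigma_N\ge0.
\]
For a positive semidefinite matrix, singular values and left singular vectors are the same as eigenvalues and eigenvectors, so this notation agrees with \citep{zhang2023}. We write $\Sigma_k=\diag(\sigma_1,\dots,\sigma_k)$.

\textbf{Eigenfunctions.} Put $\phi_i(x)=U_{xi}/\sqrt{D_{xx}}$ and $\phi=(\phi_1,\dots,\phi_N)^\top$. By definition,
\begin{equation}
\E_x\,\phi(x)\phi(x)^\top=U^\top U=I,\qquad
\E_{x,x^+}\,\phi(x)\phi(x^+)^\top=U^\top\bar AU=\Sigma.
\label{eq:moments}
\end{equation}
In particular, the $\phi_i$ form an orthonormal basis of the functions on $\gD$. The eigenspace of $\sigma_j$ is $V_j=\spn\{\phi_i:\sigma_i=\sigma_j\}$, and $\sigma_j$ is \emph{simple} if $\dim V_j=1$.

\section{Exact Feature Identifiability by Completing the Square}

Section~\ref{sec:objective} recalls the triCL objective and the notion of identifiability. Section~\ref{sec:main} states the theorem and the identity behind it. The proofs are in Appendix~\ref{app:proofs}.

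\subsection{Feature Identifiability and the Tri-factor Objective}
\label{sec:objective}

TriCL \citep{zhang2023} minimizes, over encoders $f$ and matrices $S=\diag(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k\ge0$, the loss $\gL_{\rm triCL}(f,S)=\gL_{\rm tri}(f,S)+\gL_{\rm dec}(f)$, where
\begin{align*}
\gL_{\rm tri}(f,S)&=-2\,\E_{x,x^+}f(x)^\top Sf(x^+)+\E_x\E_{x^-}\big(f(x)^\top Sf(x^-)\big)^2,\\
\gL_{\rm dec}(f)&=\big\|\E_xf(x)f(x)^\top-I\big\|^2.
\end{align*}

\begin{definition}[Feature identifiability \citep{zhang2023}]
A method is \emph{sign identifiable} if any two of its optimal encoders $f,f'$ satisfy $f'_j=\pm f_j$ on $\gD$ for every $j\in[k]$, with a sign that depends only on $j$. It is \emph{exactly identifiable} if they always satisfy $f'=f$ on $\gD$.
\end{definition}

\subsection{All Minimizers from One Identity}
\label{sec:main}

\begin{theorem}
\label{thm:main}
The minimum of $\gL_{\rm triCL}$ is $-\sum_{j=1}^k\sigma_j^2$. A pair $(f,S)$ attains it if and only if
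\begin{equation}
S=\Sigma_k,\qquad f_1,\dots,f_k\text{ are orthonormal},\qquad f_j\in V_j\text{ for all }j\in[k].
\label{eq:all}
\end{equation}
In particular, the pairs
\begin{equation}
f_j(x)=\pm\frac{U_{xj}}{\sqrt{D_{xx}}}\quad(j\in[k]),\qquad S=\diag(\sigma_1,\dots,\sigma_k)
\label{eq:signs}
\end{equation}
are always minimizers, and they are the only ones when $\sigma_1,\dots,\sigma_k$ are simple.
\end{theorem}

The last sentence is Theorem~4.5 of \citep{zhang2023}, with its spectral hypothesis made precise (see Section~\ref{sec:gap}). To prove the theorem, we write $f=C^\top\phi$ and put $T=CS^{1/2}R$, where $R$ is any orthogonal $k\times k$ matrix. Completing the square gives
\begin{equation}
\boxed{\;\gL_{\rm triCL}(f,S)+\sum_{j=1}^k\sigma_j^2
=\|T^\top T-\Sigma_k\|^2+2\sum_{i=1}^N\sum_{j=1}^k(\sigma_j-\sigma_i)\,T_{ij}^2+\|C^\top C-I\|^2.\;}
\label{eq:identity}
\end{equation}
A coefficient $\sigma_j-\sigma_i$ can be negative only above the diagonal, and a suitable $R$ makes $T$ zero there. At a minimizer, all three terms must then vanish. The two outer terms determine $S$, and the middle term places each feature in its eigenspace.

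\textbf{Removing the Signs.} The remaining signs are fixed by the normalization of \citep[Corollary~4.6]{zhang2023}.

\begin{corollary}
\label{cor:exact}
Suppose that $\sigma_1,\dots,\sigma_k$ are simple, and fix points $x_1,\dots,x_k\in\gD$ with $\phi_j(x_j)\ne0$. Then the normalized encoder $\bar f_j=-\sgn(f_j(x_j))\,f_j$ is the same for every minimizer $(f,S)$. Thus triCL with this normalization is exactly identifiable.
\end{corollary}

\section{Further Consequences of the Identity}

Section~\ref{sec:gap} shows that the spectral hypothesis for uniqueness cannot be weakened. Section~\ref{sec:ext} applies the same computation to other objectives. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Necessity of the Spectral Gap}
\label{sec:gap}

\begin{corollary}
\label{cor:gap}
TriCL is sign identifiable if and only if $\sigma_1,\dots,\sigma_k$ are simple.
\end{corollary}

As printed, the hypothesis of \citep[Theorem~4.5]{zhang2023} asks only that $\sigma_1,\dots,\sigma_k$ differ from one another. Under that hypothesis, Theorem~\ref{thm:main} shows that the pairs in Eq.~\ref{eq:signs} are optimal, that $S$ is unique, and that $f_1,\dots,f_{k-1}$ are unique up to sign. The last feature ranges over the unit sphere of $V_k$. So when $k<N$, the uniqueness assertion is true exactly when $\sigma_k>\sigma_{k+1}$ as well. The original proof uses this gap when it treats the best rank-$k$ approximation as unique.

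A tie can occur in an actual augmentation graph. Take three equally likely samples, and let an augmentation keep a sample with probability $2/3$ and change it to each of the other two with probability $1/6$. Then $\bar A=(I+\mathbf 1\mathbf 1^\top)/4$ has eigenvalues $1,\frac14,\frac14$. For $k=2$ the printed hypothesis holds. Yet $f=(1,h)^\top$ with $S=\diag(1,\frac14)$ is optimal for every function $h$ of mean zero and variance one, and these functions form a circle.

\subsection{Extensions to Other Objectives}
\label{sec:ext}

\textbf{Extension to Other Penalties.} The proof uses only that $\gL_{\rm dec}$ is nonnegative and vanishes exactly on orthonormal features. Theorem~\ref{thm:main} therefore holds for any positive penalty weight, for any matrix norm in the penalty, and for the hard constraint $\E_xf(x)f(x)^\top=I$.

\textbf{Extension to Two-factor Contrast.} The spectral contrastive loss is $\gL_{\rm SCL}(f)=\gL_{\rm tri}(f,I)$. The known description of its minimizers \citep{haochen2021} is a by-product of the same identity.

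\begin{corollary}
\label{cor:scl}
If $\sigma_1,\dots,\sigma_k$ are simple, the minimizers of $\gL_{\rm SCL}$ are exactly the encoders $f=R\,(\sqrt{\sigma_1}\phi_1,\dots,\sqrt{\sigma_k}\phi_k)^\top$ with $R$ orthogonal.
\end{corollary}

\section{Conclusion}

The identifiability theorem for triCL follows from one rotation and one completed square. The resulting identity gives the optimal value, the full set of minimizers, and the exact spectral condition for uniqueness up to sign. Like the original theorem, these results concern global minimizers of the population loss over unrestricted encoders.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We use the QR factorization: every real square matrix, singular or not, is an orthogonal matrix times an upper triangular one. This is the Gram--Schmidt process, where a zero residual is replaced by any unit vector orthogonal to the vectors already chosen. By transposition, every real square matrix $B$ has an orthogonal $R$ with $BR$ lower triangular.

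\begin{proof}
Write $f=C^\top\phi$, where $C\in\R^{N\times k}$ has columns $c_1,\dots,c_k$. By Eq.~\ref{eq:moments}, $\gL_{\rm dec}(f)=\|C^\top C-I\|^2$, and Eq.~\ref{eq:all} says that $S=\Sigma_k$, $C^\top C=I$ and $\Sigma c_j=\sigma_jc_j$ for all $j$.

\medskip\noindent\emph{The identity.}
For an orthogonal $R\in\R^{k\times k}$, put $T=CS^{1/2}R$ and $g=T^\top\phi$. Then $f(x)^\top Sf(x')=g(x)^\top g(x')$, so Eq.~\ref{eq:moments} and the independence of $x$ and $x^-$ give
\[
\gL_{\rm tri}(f,S)
=\big\|\E_x\,g(x)g(x)^\top\big\|^2-2\tr\E_{x,x^+}\,g(x)g(x^+)^\top
=\|T^\top T\|^2-2\sum_{i,j}\sigma_iT_{ij}^2.
\]
Substituting $\|T^\top T\|^2=\|T^\top T-\Sigma_k\|^2+2\sum_{i,j}\sigma_jT_{ij}^2-\sum_{j\le k}\sigma_j^2$ yields Eq.~\ref{eq:identity}.

\medskip\noindent\emph{The minimum.}
If Eq.~\ref{eq:all} holds, take $R=I$. All three terms on the right of Eq.~\ref{eq:identity} are then zero. For an arbitrary pair $(f,S)$, apply the QR factorization to the top $k\times k$ block of $CS^{1/2}$ to choose $R$ with $T_{ij}=0$ for $i<j$. Since $\sigma_j\ge\sigma_i$ for $i\ge j$, every summand on the right is now nonnegative. Hence the minimum is $-\sum_{j\le k}\sigma_j^2$, and every pair satisfying Eq.~\ref{eq:all} attains it.

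\medskip\noindent\emph{The minimizers.}
At a minimizer, with this choice of $R$, every summand vanishes. That is,
\[
T^\top T=\Sigma_k,\qquad \Sigma T=T\Sigma_k,\qquad C^\top C=I.
\]
The first and third equations give $R^\top SR=\Sigma_k$. Thus $S$ and $\Sigma_k$ are sorted diagonal matrices with the same eigenvalues, and $S=\Sigma_k$. Multiplying the second equation on the right by $R^\top$ and using $R\Sigma_kR^\top=S$ gives $\Sigma CS^{1/2}=CS^{3/2}$. So $\Sigma c_j=\sigma_jc_j$ whenever $\sigma_j>0$. If $\sigma_j=0$, then $\Sigma$ has rank $r<j$, and its range is spanned by the orthonormal eigenvectors $c_1,\dots,c_r$ just found. As $c_j$ is orthogonal to them, $\Sigma c_j=0$. This proves Eq.~\ref{eq:all}.

Finally, the choice $f_j=\pm\phi_j$, $S=\Sigma_k$ always satisfies Eq.~\ref{eq:all}, and $\pm\phi_j$ are the only unit vectors in $V_j$ when $\sigma_j$ is simple.
\end{proof}

\subsection{Proofs of the Corollaries}

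\begin{proof}[Proof of Corollary \ref{cor:exact}]
By Theorem~\ref{thm:main}, $f_j=\pm\phi_j$. Either sign gives $\bar f_j=-\sgn(\phi_j(x_j))\,\phi_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Sufficiency is part of Theorem~\ref{thm:main}. Conversely, suppose that $\sigma_i=\sigma_j$ with $j\le k$ and $i\ne j$. In the list $\phi_1,\dots,\phi_N$, replace $\phi_j$ by $(\phi_j+\phi_i)/\sqrt2$ and $\phi_i$ by $(\phi_j-\phi_i)/\sqrt2$. With $S=\Sigma_k$, the first $k$ functions of either list satisfy Eq.~\ref{eq:all}. The $j$-th features of these two minimizers are not equal up to sign.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scl}]
Put $S=I$ in Eq.~\ref{eq:identity} and cancel the penalty from both sides. For an encoder of the stated form, its own $R$ makes the right side zero. For an arbitrary encoder, choose $R$ so that $T=CR$ is zero above the diagonal, which makes every summand nonnegative. At a minimizer they all vanish. Since $\sigma_1,\dots,\sigma_k$ are simple, this forces $T_{ij}=0$ for $i\ne j$ and $T_{jj}=\pm\sqrt{\sigma_j}$. Hence $f=RT^\top\phi$ has the stated form once the signs are absorbed into $R$.
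\end{proof}

\end{document}
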